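# Learning to Recall from Contexts Longer than the Vocabulary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning to retrieve one informative token from a context of length $L$ is expected to get harder as $L$ grows. Vural, Bietti, Soltanolkotabi and Wu quantified this for a one-layer transformer with random embeddings and $L$ below the vocabulary size $V$. We ask what happens when the context is longer than the vocabulary, and show that the trend reverses. From a random key–query initialization of polylogarithmic scale, their three gradient steps on a capacity-optimal attention-only model fail for $V^{1/2+\epsilon}\le L\le V^{1-\epsilon}$. The same steps succeed with constant probability for $L\ge V\log^2V$, even with one example per fact. Padding the training contexts with random tokens therefore removes $L$ from the sample complexity, with or without an MLP, and gives the optimal learning curve at near-optimal capacity. The cause is an attention sink that silences the distractors. In long enough contexts, gradient descent from zero initialization builds this sink itself. We also prove that, under noisy measurements of very long contexts, a query scale of order $\log L$ is necessary for learning in boundedly many passes.

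## 1 Introduction

To answer a factual question, a transformer must locate the relevant token in its context and look up what it has stored about that token. The lookup is well understood: with random embeddings, $V$ facts fit in about $V$ parameters [NLB25]. Locating the token is the costly part to learn. A head that starts from uniform attention gives it weight $1/L$, and the other tokens fill the gradient with noise.

Vural, Bietti, Soltanolkotabi and Wu [VBSW26] measured this cost. For embedding dimension $d$, MLP width $m$ and $d\le L\ll V$, their condition for learning from $N$ examples in three gradient steps reads

$$
N\gtrsim V+\frac{VL^{3/2}}{d^2}+\frac{\sqrt V L^2}{d^{3/2}}+\frac{VL^2}{d\sqrt m}. \tag{1}
$$

They call the last three terms *gradient noise*, *mean bias* and *MLP noise*. They also show that an estimator restricted to noisy statistics of the uniform head needs about $VL/d^2$ examples. They conclude that long contexts force either extra parameters or extra data, and point to shorter or less noisy training sequences as a remedy.

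Their model has a feature that these bounds do not exploit. The distractors come from a finite vocabulary, so once $L\gg V\log V$, every context contains every token. A head with peaked attention then sees the same distractors in each example. The only thing that changes is which token is marked. This leads to our question.

> *Is a longer context always harder to learn from, or do distractors stop being noise when there are enough of them?*

### 1.1 Our Contributions

We keep the task, architecture and loss of [VBSW26], and prove the following.

- **Very long contexts are easy.** If $L\ge V\log^2V$ and the key–query matrix starts random at a polylogarithmic scale, three gradient steps learn all but $o(V)$ of the facts in the training set with constant probability. The model needs $\tilde O(V)$ value parameters, and one example per fact is enough (Theorem 1).
- **The mean bias can supply the initialization.** From zero initialization, two extra steps give the same conclusion for longer contexts. The terms that obstruct learning in (1) create the required starting point (Theorem 2).
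- **Shorter contexts can be harder.** With the same hyperparameters, the attention-only algorithm of Theorem 1 fails whenever $dV^\epsilon\le L\le V^{1-\epsilon}$ (Theorem 3).
- **The scale is necessary.** In an adaptive version of the noisy-query model of [VBSW26], boundedly many queries of scale $o(\log L)$ learn nothing from very long contexts (Theorem 4).

A learner can always make a context longer by adding random tokens. So for short and long contexts alike, gradient training reaches accuracy $1-e^{-N/V}-o(1)$ at near-optimal capacity (Corollary 2). No method does better, even if it is told the informative positions.

### 1.2 Related Work

**Learning sparse attention.** The three-step scheme comes from [ORST23]. In [ZDLC25], the time for sparse attention to emerge grows with the context length and shrinks when the relevant token is repeated. Gradient training on single-location and sparse-token models is analyzed in [MBBB25, BCL25]; the latter observes that an early step can align the query with the signal in the wrong sign. These analyses use continuous distractors, so no distractor key repeats and our mechanism cannot occur. We know of no earlier result in which adding distractors takes gradient descent from failure to success.

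**Associative memories.** Outer-product memories and their capacity are studied in [BCB+23, CDB24, NLB25], and the effect of the optimizer in [KNW+26]. Our analysis of the last gradient step is the standard argument from this literature. The new part is the key–query step.

**Sinks and attention scale.** Attention sinks were identified in [XTC+24]. They have been explained as a dormant state of a head [GPB+24] and shown to be necessary for representing some trigger-conditional functions [Ran26]. Here a sink lowers the sample complexity.

Large initial logits are usually regarded as a failure mode [ZLL+23, GG25], and [GG25] locates the transition through the random energy model. Logarithmic scaling of logits in long contexts is studied for the forward pass in [CLPR25]. We borrow from max-margin analyses [TLZO23] the idea that the gradient of a peaked head is carried by nearly tied tokens.

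## 2 Problem Setting

**Notation.** Limits are as $V\to\infty$, and *whp* means with probability $1-o(1)$. The symbol $\tilde O$ hides a fixed power of $\log V$, and $f\gtrsim g$ means $f\ge g\log^CV$ for a large enough constant $C$. A quantity is *negligible* if it is $O(V^{-C})$ for every $C$. Error terms are bounds in Euclidean or operator norm, uniform over tokens and examples. We write $\sigma(x)=1/(1+e^{-x})$, and $X,Y$ denote independent standard Gaussians.

**Problem setup.** A context consists of an informative token $y\in[V]$ at a random position and $L-1$ i.i.d. uniform distractors. Its label is $\Pi_*(y)$ for an unknown permutation $\Pi_*$. The informative tokens $y_1,\dots,y_N$ of the training set follow one of two schemes:

- *i.i.d.*: they are independent and uniform, as in [VBSW26].
- *Balanced*: each token is used exactly $N/V$ times, in random order.

Let $n_v=\#\{i:y_i=v\}$, and call $v$ *seen* if $n_v\ge1$.

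**Transformer architecture.** The embeddings $z_v$, unembeddings $u_v$, trigger $t$ and vector $z_{\rm EOS}$ are independent $\mathcal N(0,I_d/d)$. The $u_v$ are the columns of $Z_{\rm out}$. A position $l$ holding token $v_l$ has key $k_l=z_{v_l}+t$ if it is informative, and $k_l=z_{v_l}$ otherwise. With query $w=W_{\rm KQ}z_{\rm EOS}$, the model computes

$$
a_l=\frac{e^{\langle w,k_l\rangle}}{\sum_{l'}e^{\langle w,k_{l'}\rangle}},\qquad h=\sum_la_lz_{v_l},\qquad \hat p=\operatorname{softmax}\big(Z_{\rm out}^\top\mathbf V\Phi(h)\big).
$$

In the *Attention-only* model $\Phi(h)=h$, and we set $\phi(x)=x$ and $m=0$. In the *Attention-MLP* model $\Phi(h)=m^{-1/2}\phi(W_{\rm in}h)$, where $W_{\rm in}$ has fixed i.i.d. rows $\theta_1,\dots,\theta_m\sim\mathcal N(0,I_d)$. The factor $m^{-1/2}$ only rescales the value learning rates. The transposed Jacobian of $h$ with respect to $w$ is

$$
C=\sum_la_lk_l(z_{v_l}-h)^\top .
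$$

**Training algorithm.** Let $\mathcal L$ be the average training cross-entropy. The *three steps* are

$$
\begin{aligned}
\mathbf V^{(1)}&=\mathbf V^{(0)}-\eta\nabla_{\mathbf V}\mathcal L(\mathbf V^{(0)},W_{\rm KQ}^{(0)}),\\
W_{\rm KQ}^{(1)}&=W_{\rm KQ}^{(0)}-\gamma\nabla_{W_{\rm KQ}}\mathcal L(\mathbf V^{(1)},W_{\rm KQ}^{(0)}),\\
\mathbf V^{(2)}&=\mathbf V^{(1)}-\gamma\nabla_{\mathbf V}\mathcal L(\mathbf V^{(1)},W_{\rm KQ}^{(1)}).
\end{aligned}
$$

In [VBSW26] both matrices start at zero. *Random initialization at scale $\beta$* means that $\mathbf V^{(0)}=0$ and $W_{\rm KQ}^{(0)}$ has i.i.d. $\mathcal N(0,\beta^2)$ entries. Token scores then have standard deviation about $\beta$.

**Network prediction and storage.** Accuracy is the probability that $\arg\max\hat p$ is the label of a fresh example. The model *recalls* $v$ if it gives $\Pi_*(v)$ probability at least $1-1/V$ on every context with informative token $v$, for all choices of distractors and all lengths up to $e^{\sqrt V}$. Training *succeeds* if the model recalls all but $o(V)$ of the seen tokens.

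## 3 Main Results

### 3.1 Technical Assumptions

Fix any small $\epsilon>0$.

**Assumption 1.**

- *Parameter range:* $V^\epsilon\le d\le V^{1-\epsilon}$ and $\epsilon V\le N=\tilde O(V)$.
- *Learning rates:* $\eta\le V^{-3}$ and $\eta\gamma\ge V^3$.
- *Scale:* $\log L+\log^{3/2}V=o(\beta)$ and $\log\beta=o(\sqrt{\log V})$.

The choice $\beta=\log^2V$ works for every polynomial $L$. A higher power of $\log V$ covers quasi-polynomial $L$.

**Assumption 2 (Capacity).** For Attention-only, $d^2\gtrsim V$. For Attention-MLP, $\phi$ is a fixed nonzero polynomial whose Hermite expansion starts at degree $k_\star\ge1$, and

$$
md\gtrsim V,\qquad d^{k_\star+1}\gtrsim V,\qquad m\le V^{O(1)}.
$$

The lower bounds are the capacity conditions of [VBSW26]. We additionally require $\mathbb E\phi(X)=0$, which holds for the activation in their experiments.

### 3.2 Learnability Statement

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $L\ge V\log^2V$. In both models, the three steps from random initialization at scale $\beta$ succeed with probability at least*

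$$
\tfrac12-o(1)\ \text{ for balanced data},\qquad \tfrac14-o(1)\ \text{ for i.i.d. data}.
$$

*Moreover, whp one of the four runs obtained by choosing the sign of $W_{\rm KQ}^{(0)}$ and the sign of the key–query step succeeds.*

No condition on $N$, $d$ or $m$ involves $L$. In the balanced case one may take $N=V$.

The large initialization can be replaced by two more gradient steps.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let the data be i.i.d., and let $L\ge V(V+m)$. For Attention-MLP assume also $\phi(0)\phi'(0)\ne0$. Start from $\mathbf V=0$ and $W_{\rm KQ}=0$. Take a value step with rate $\eta_0\le\eta/L^2$, then a key–query step whose rate is set so that $\|w\|=\beta\sqrt d$, then the three steps. This procedure succeeds with probability at least $\frac14-o(1)$.*

The next result shows that the long context is needed in Theorem 1.

**Theorem 3.** *Consider the Attention-only model under Assumptions 1 and 2, with either sampling scheme, $\gamma\le e^{\sqrt V}$ and*

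$$
dV^\epsilon\le L\le V^{1-\epsilon}.
$$

*Run the three steps from random initialization at scale $\beta$, with either sign of the key–query step. Whp, the informative position gets weight at most $e^{-V}$ in a $1-o(1)$ fraction of fresh contexts, and the mean probability assigned to the correct label is $o(1)$.*

### 3.3 Statistical Lower Bound

The lower bound of [VBSW26] concerns measurements made at $w=0$, so it does not apply to Theorems 1 and 2. To identify the resource they use, we let the learner choose $w$.

Let $\Pi_*$ be uniformly random. A *$(T,\beta)$-learner* knows the embeddings, unembeddings and labels, but not $t$ or $\Pi_*$. In each of $T$ adaptive rounds it chooses $w$ with $\|w\|\le\beta\sqrt d$. It then receives $h$ and $C$ for every training example, with independent $\mathcal N(0,1/(d^2L))$ noise in each entry. This is the smaller of the two noise scales in [VBSW26]. Without noise, these measurements determine the gradients for any readout. Finally, the learner outputs a map $\hat\Pi:[V]\to[V]$.

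**Theorem 4.** *Suppose $d\ge V^\epsilon$, $NTV^2d^2\le L^{1-\epsilon}$ and $\beta\sqrt{\log(2T)}=o(\log L)$. Then every $(T,\beta)$-learner has $\mathbb E\,\#\{v:\hat\Pi(v)=\Pi_*(v)\}=o(V)$.*

When $\log L\ge\log^{3/2}V$, the algorithm of Theorem 1 can be run as a $(2,3\beta)$-learner (Appendix E). For such lengths, within Assumption 1, the critical scale for boundedly many rounds is therefore of order exactly $\log L$.

## 4 Implications

### 4.1 Attention-only Model

Theorems 1 and 3 locate a transition at $L=V^{1+o(1)}$.

**Corollary 1.** *Take $d^2\asymp V\log^CV$ with $C$ large, $N=V$ balanced examples, $\beta=\log^2V$, $\eta=V^{-3}$, $\gamma=V^6$ and $L=\lceil V^c\rceil$. The success probability tends to $0$ for $\frac12<c<1$, and is at least $\frac12-o(1)$ for every $c>1$.*

At this model size, (1) allows $N=\tilde O(V)$ only up to $L\approx V^{5/8}$. It asks for about $V^{7/4}$ examples as $L$ approaches $V$.

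### 4.2 Padding with Distractors

**Corollary 2.** *Consider either model with i.i.d. data and any $L\ge2$ such that $\log L=\tilde O(1)$. Append uniform random tokens to each training context until its length is at least $V\log^2V$, and let Assumptions 1 and 2 hold for the padded length. Perform the four runs of Theorem 1, and keep the best on $\lceil\sqrt V\rceil$ additional examples. Whp, the accuracy on unpadded contexts is at least*

$$
1-e^{-N/V}-o(1).
$$

*For uniformly random $\Pi_*$, no learner has expected accuracy above $1-e^{-N/V}+o(1)$.*

*Proof.* The model ignores the order of positions, so padded examples are examples of the longer task. Whp one run succeeds, and recall covers the original length. The fraction of seen tokens is $1-e^{-N/V}+o(1)$ whp. By Hoeffding's inequality, the selection loses $o(1)$ in accuracy.

Conversely, given all examples and their informative positions, $\Pi_*$ is a uniform bijection from the unseen tokens to the unused labels. Any predictor gets at most one of these tokens right in expectation. ∎

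Padding requires no knowledge of the informative position. Stored as token counts, it costs $O(Vd)$ operations per example, the same order as the output softmax.

## 5 Proof Overview

Relabel the unembeddings so that $\Pi_*$ is the identity. Put

$$
\bar u=\frac1V\sum_vu_v,\qquad \bar u_v=u_v-\bar u,\qquad K_{ij}=\langle\bar u_{y_i},\bar u_{y_j}\rangle,\qquad U=\sum_i\bar u_{y_i}.
$$

For small $\eta$, the key–query step moves $w$ along

$$
G=\sum_{i,j}K_{ij}\,C_i\,D\Phi(h_i)^\top\Phi(h_j), \tag{2}
$$

where $h_i$ and $C_i$ are evaluated at $w^{(0)}$.

**The sink.** Write the initial score of token $v$ as $\beta g_v$, and that of the trigger as $\beta g_0$. In a long context the top token $*$ is always present, and it takes nearly all the weight given to distractors. Its copies share one value vector, so competition among them produces no gradient.

**The remaining gradient.** If $g_0>0$, an informative token $y$ nearly ties with the sink when $g_y+g_0\approx g_*$. Only these ties contribute, so

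$$
G\approx\sum_ys_y\,(t+z_y-z_*).
$$

There are $e^{\Theta(\sqrt{\log V})}$ such tokens. The vectors $z_y$ average out, while $t$ appears in every term. The step therefore finds the trigger if $S=\sum_ys_y$ is positive.

For balanced data, $S$ approximates the integral of a derivative and is positive for every admissible activation. For i.i.d. data, the label imbalance $U$ dominates and the sign of $S$ is a fair coin.

**Shorter contexts.** When $L\ll V$, the top distractor changes from one example to the next. Ties between two distractors then far outnumber ties involving the trigger, and they determine the step.

**Zero initialization.** At $w=0$, the step in a very long context is essentially pure mean bias or MLP noise. Its direction carries almost no information about $t$, but it gives the tokens independent Gaussian scores. That is all the argument above needs.

## 6 Conclusion

The difficulty of learning recall by gradient descent need not increase with the context length. Once the context exhausts the vocabulary, a peaked head is insensitive to the distractors. The trade-off between capacity and sample size then disappears.

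The mechanism relies on repeated tokens having identical keys and values, which positional encodings or earlier layers would perturb. The results are asymptotic, and convergence is slow because $e^{\Theta(\sqrt{\log V})}$ must dominate powers of $\log V$. We have not tested the effect numerically. Theorem 3 concerns one algorithm, and does not say that intermediate lengths are hard for all methods.

## Appendix A. Preliminaries

In Appendices A–D, Assumptions 1 and 2 hold and $\Pi_*$ is the identity. Let

$$
\mu=\frac1V\sum_vz_v,\qquad \Sigma=\frac1V\sum_v(z_v-\mu)(z_v-\mu)^\top,\qquad P=I_V-\frac1V\mathbf 1\mathbf 1^\top.
$$

Besides the usual tail bounds, we use three classical facts.

- **(F1)** If $g_*>g_{**}$ are the two largest of $V$ independent standard Gaussians, then $g_*-\sqrt{2\log V}\to0$ in probability, and $\sqrt{2\log V}(g_*-g_{**})$ converges in law to a standard exponential [LLR83].
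- **(F2)** Whp, $\|d\Sigma-I_d\|=O(\sqrt{d/V})$ [Ver18, Ch. 4].
- **(F3)** Since $d=o(V)$, whp the empirical measure of the $z_v$ is within $o(1)$ of their law on all half-spaces simultaneously [Ver18, Ch. 8].

### A.1 Good Events

Define $Q_{vy}=\langle\Phi(z_v),\Phi(z_y)\rangle$ and the polynomial

$$
\kappa(a,a')=\mathbb E\big[\phi((1-a)X+aY)\,\phi((1-a')X+a'Y)\big].
$$

**Lemma 1.** *The following hold whp.*

- **(E1)** *The vectors $z_v,u_v,t,z_{\rm EOS}$ have squared norms $1+\tilde O(d^{-1/2})$ and pairwise inner products $\tilde O(d^{-1/2})$. Also $\|\mu\|,\|\bar u\|=\Theta(V^{-1/2})$ and $n_{\max}:=\max_vn_v=\tilde O(1)$.*
- **(E2)** *Within distance $1/V$ of the convex hull of the $z_v$, the vectors $\Phi(h)$ and $D\Phi(h)z_v$ have norm $\tilde O(1)$, and $D\Phi,D^2\Phi$ have norm $V^{O(1)}$.*
- **(E3)** *For $v\ne y$ and $a,a'\in[0,1]$,*
$$\big\langle\Phi((1-a)z_v+az_y),\Phi((1-a')z_v+a'z_y)\big\rangle=\kappa(a,a')+V^{-\Omega(1)}.$$
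*The same holds after differentiating in $a$.*
- **(E4)** *$Q_{vv}=\mathbb E\phi(X)^2+o(1)$, and $|Q_{vy}|\le\sqrt{d/V}/(n_{\max}\log^2V)$ for $v\ne y$.*

*Proof.* (E1) follows from Gaussian and binomial tail bounds. For Attention-only, the other items follow from (E1) and $d^2\gtrsim V$.

For Attention-MLP, (E2) holds because whp $|\langle\theta_k,z_v\rangle|\le\log V$ and $\|\theta_k\|\le2\sqrt d$. By Gaussian hypercontractivity, every fixed-order empirical moment $\frac1m\sum_k\langle\theta_k,z_v\rangle^p\langle\theta_k,z_y\rangle^q$ is within $\tilde O(m^{-1/2})$ of its mean over $W_{\rm in}$. By (E1), that mean is $\mathbb EX^pY^q+\tilde O(d^{-1/2})$. The coefficients of the polynomial on the left of (E3) are fixed linear combinations of these moments. Since $m\ge V^\epsilon$, this proves (E3) and the first part of (E4).

For the second part, let $(X',Y')$ be centered Gaussian with variances $1+s$ and $1+s'$ and covariance $\rho$. The generating function of the Hermite polynomials gives

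$$
\sum_{j,k}\frac{x^jy^k}{j!\,k!}\,\mathbb E[\mathrm{He}_j(X')\mathrm{He}_k(Y')]=\exp\Big(\frac{sx^2}2+\frac{s'y^2}2+\rho xy\Big).
$$

So $\mathbb E[\mathrm{He}_j(X')\mathrm{He}_k(Y')]$ is zero or a homogeneous polynomial of degree $(j+k)/2$ in $(s,s',\rho)$. Only $j,k\ge k_\star$ occur in $\phi$. Hence $Q_{vy}=\tilde O(d^{-k_\star/2}+m^{-1/2})$, and Assumption 2 gives (E4). ∎

We work on these events from now on.

### A.2 Averaging over the Unembeddings

Put $\bar K_{ij}=P_{y_iy_j}$, and note that $\sum_j|\bar K_{ij}|=\tilde O(1)$.

**Lemma 2.** *Let vectors $B_{ij}$ and $\alpha\in\mathbb R^V$ be, jointly with the data, independent of $Z_{\rm out}$.*

*(a) Whp, $\big\|\sum_{i,j}(K_{ij}-\bar K_{ij})B_{ij}\big\|=\tilde O(V/\sqrt d)\max_{i,j}\|B_{ij}\|$.*

*(b) Except with negligible probability,*
$$\max_k\Big|\Big\langle u_k,\sum_y\alpha_y\bar u_y\Big\rangle\Big|\le4\|\alpha\|_\infty+\frac{\log V}{\sqrt d}\|\alpha\|_2 .$$

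*(c) For balanced data $U=0$. For i.i.d. data, whp $\|U\|^2=(1+o(1))N$.*

*Proof.* (a) We have $\sum_{i,j}K_{ij}B_{ij}=\sum_{v,v'}\langle u_v,u_{v'}\rangle\tilde B_{vv'}$, where $\tilde B_{vv'}=\sum_{i,j}P_{y_iv}P_{y_jv'}B_{ij}$ has norm $\tilde O(\max\|B_{ij}\|)$. The variables $\langle u_v,u_{v'}\rangle$ with $v\le v'$ are uncorrelated, with mean $\mathbf 1_{v=v'}$ and variance at most $2/d$. Since $P^2=P$, the sum has mean $\sum\bar K_{ij}B_{ij}$. Apply Chebyshev's inequality.

(b) Write $\sum_y\alpha_y\bar u_y=\sum_y(P\alpha)_yu_y$. The term $y=k$ contributes at most $2\|\alpha\|_\infty\|u_k\|^2$. Given $u_k$, the rest is Gaussian with variance at most $\|u_k\|^2\|\alpha\|_2^2/d$.

(c) We have $U=\sum_v(n_v-N/V)u_v$. By (a), $\|U\|^2=\sum_v(n_v-N/V)^2+o(V)$. For i.i.d. data, this sum is $N/V$ times Pearson's statistic, which has mean $V-1$ and variance at most $2V$. ∎

### A.3 The Iterates

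**Lemma 3.** *Suppose $\|\mathbf V^{(0)}\|\le\delta\eta$ with $\delta\le1$, and put $\Gamma_0=\eta\gamma\|z_{\rm EOS}\|^2/N^2$. For every $\gamma>0$,*

$$
w^{(1)}=w^{(0)}+\Gamma_0\big(G+\tilde O(V^2(\eta+\delta))\big).
$$

*If $\gamma\ge1$ and $h_i^{(1)}$ denotes the attention output at $w^{(1)}$, then*

$$
\frac N\gamma\mathbf V^{(2)}=\sum_i\bar u_{y_i}\Phi(h_i^{(1)})^\top+\tilde O(V\eta).
$$

*Proof.* Let $r_i=u_{y_i}-Z_{\rm out}\hat p_i$. Then

$$
-\nabla_{\mathbf V}\mathcal L=\frac1N\sum_ir_i\Phi(h_i)^\top,\qquad -\nabla_w\mathcal L=\frac1N\sum_iC_iD\Phi(h_i)^\top\mathbf V^\top r_i .
$$

A step on $W_{\rm KQ}$ changes $w$ by $-\gamma\|z_{\rm EOS}\|^2\nabla_w\mathcal L$. By (E2), the logits are $\tilde O(\|\mathbf V\|)$, so $r_i=\bar u_{y_i}+\tilde O(\|\mathbf V\|)$. Also $\|C_iD\Phi(h_i)^\top\|=\tilde O(1)$. Hence

$$
\mathbf V^{(1)}=\frac\eta N\sum_j\bar u_{y_j}\Phi(h_j)^\top+\tilde O(\delta\eta),
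$$

which has norm $\tilde O(\eta)$. Substituting gives both formulas. ∎

Under Assumption 1, $\Gamma_0\ge V^{1-o(1)}$.

## Appendix B. Proof of Theorem 1

Call a starting point *$\beta$-Gaussian* if there are i.i.d. standard Gaussians $g=(g_0,g_1,\dots,g_V)$, independent of the data and $Z_{\rm out}$ jointly, such that whp $\|\mathbf V^{(0)}\|\le\eta V^{-3}$ and

$$
\langle w^{(0)},t\rangle=\beta g_0+V^{-\Omega(1)},\qquad\langle w^{(0)},z_v-z_{v'}\rangle=\beta(g_v-g_{v'})+V^{-\Omega(1)}.
$$

**Proposition 1.** *Let $L\ge V\log^2V$ and let the starting point be $\beta$-Gaussian. There is a real random variable $S$ with the following properties.*

1. *Outside an event of probability $o(1)$, if $g_0>0$, then the three steps succeed when $S>0$, and succeed with the key–query step reversed when $S\le0$.*
2. *$\mathbb P(g_0>0,S>0)$ tends to $\frac12$ for balanced data and to $\frac14$ for i.i.d. data.*

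Random initialization is $\beta$-Gaussian. Indeed, $\|w^{(0)}\|=\beta\sqrt d\,(1+\tilde O(d^{-1/2}))$ whp, and with $e=w^{(0)}/\|w^{(0)}\|$ we can take

$$
g_0=\sqrt d\langle e,t\rangle,\qquad g_v=\sqrt d\langle e,z_v\rangle. \tag{3}
$$

Negating $W_{\rm KQ}^{(0)}$ negates $g_0$. So Proposition 1 implies Theorem 1.

To prove the proposition, we condition on $1/M\le g_0\le M$ for a constant $M$, and let $M\to\infty$ at the end. All estimates below hold whp under this conditioning.

### B.1 The Sink

Let $*$ be the token with the largest $g_v$, and let $c_i$ count its copies among the distractors of context $i$. Since $L/V\ge\log^2V$, Chernoff's bound gives $c_i=(1+o(1))L/V$ for all $i$. All other distractors together have weight at most $2Ve^{-\beta(g_*-g_{**})}$. This is negligible by (F1) and $\beta\gg\log^{3/2}V$.

Define

$$
\tau=g_*-g_0+\frac{\log(L/V)}{\beta},\qquad x_y=\beta(g_y-\tau),\qquad\delta_i=\log\frac{c_iV}L=o(1).
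$$

Let $a_i$ be the share of the informative position in the weight held by it and the $c_i$ sink copies. Then

$$
a_i=\sigma\big(x_{y_i}-\delta_i+V^{-\Omega(1)}\big), \tag{4}
$$

and, up to negligible errors,

$$
h_i=(1-a_i)z_*+a_iz_{y_i},\qquad C_i=a_i(1-a_i)(t+z_{y_i}-z_*)(z_{y_i}-z_*)^\top. \tag{5}
$$

Let $A=\{y\ne *:x_y\ge-\beta\}$. Since $\tau=\sqrt{2\log V}-g_0+o(1)$, its members satisfy $g_y\ge\sqrt{2\log V}-M-2$. Markov's inequality gives $|A|\le V^{o(1)}$. If $y_i\notin A$, then (4) and (5) give $h_i=z_*$ and $C_i=0$ up to negligible errors.

Write $\Phi_y(a)=\Phi((1-a)z_*+az_y)$. Substituting (5) into (2) and using (E2), we obtain, up to a negligible error,

$$
G=\sum_{y\in A}s_y(t+z_y-z_*),\qquad s_y=\sum_{i:\,y_i=y}a_i(1-a_i)\rho_i, \tag{6}
$$

where

$$
\rho_i=\langle\bar u_{y_i},U\rangle\big\langle\Phi_{y_i}'(a_i),\Phi(z_*)\big\rangle+\sum_{j:\,y_j\in A}K_{ij}\big\langle\Phi_{y_i}'(a_i),\Phi_{y_j}(a_j)-\Phi(z_*)\big\rangle. \tag{7}
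$$

Set $S=\sum_{y\in A}s_y$. We will show that

$$
|S|\ge1,\qquad\max_{y\in A}|s_y|=o(|S|), \tag{8}
$$

and determine the sign of $S$.

### B.2 Counting the Ties

Put $\Lambda=Ve^{-\tau^2/2}/(\beta\sqrt{2\pi})$. Since $\log\beta=o(\sqrt{\log V})$,

$$
\Lambda=\exp\big((g_0+o(1))\sqrt{2\log V}\big).
$$

This exceeds every power of $\log V$.

**Lemma 4.** *Let $F$ be a fixed measurable function with $F(x)=O(e^{-|x|})$, and let $\mathcal Y\subseteq[V]$ be independent of $g$. Whp,*

$$
\sum_{y\in A\cap\mathcal Y}F(x_y)=\Lambda\Big(\frac{|\mathcal Y|}V\int_{\mathbb R}F+o(1)\Big).
$$

*Proof.* Condition on $\mathcal Y$, $g_0$, $*$ and $g_*$. The other $g_y$ are i.i.d. Gaussians conditioned to lie below $g_*$. So the $x_y$ are i.i.d. with density

$$
(1+o(1))\frac\Lambda V\exp\Big(-\frac{\tau x}\beta-\frac{x^2}{2\beta^2}\Big)\qquad\text{on }x<\beta g_0-\log(L/V).
$$

The right endpoint tends to infinity, the cutoff $-\beta$ defining $A$ tends to $-\infty$, and $\tau/\beta\to0$. Dominated convergence gives the stated mean. The same computation with $F^2$ bounds the variance by $O(\Lambda)=o(\Lambda^2)$. ∎

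### B.3 Balanced Data

Let $r=N/V$. Here $U=0$ and $K_{ij}=\mathbf 1_{y_i=y_j}+\tilde O(d^{-1/2})$. The sum in (7) has $V^{o(1)}$ terms, so those with $y_j\ne y_i$ contribute $o(1)$ in total. Define

$$
q(a)=\tfrac12\,\mathbb E\big[(\phi((1-a)X+aY)-\phi(X))^2\big].
$$

Then $q'(a)=\partial_1\kappa(a,a)-\partial_1\kappa(a,0)$. By (E3) and (4),

$$
s_y=r^2\sigma'(x_y)\big(q'(\sigma(x_y))+o(1)\big).
$$

Apply Lemma 4 to $F=(q\circ\sigma)'$ and to $F=\sigma'$. This gives

$$
S=r^2\Lambda\big(q(1)-q(0)+o(1)\big)=r^2\Lambda\big(\mathbb E\phi(X)^2+o(1)\big).
$$

Thus $S>0$. Since $s_y=O(r^2)$, (8) holds.

### B.4 I.i.d. Data

Define

$$
U'=\sum_{v\notin A}(n_v-N/V)u_v,\qquad R=\frac{\|U'\|}{\sqrt d},\qquad\xi_y=\frac{\langle u_y,U'\rangle}R\quad(y\in A).
$$

Given $g$, the data and $U'$, the $\xi_y$ are i.i.d. standard Gaussians. We have $\|U-U'\|\le V^{o(1)}$, so Lemma 2(c) gives $R\ge V^{\epsilon/3}$. Also $|\langle\bar u,U\rangle|\le\|\bar u\|\|U\|=\tilde O(1)$. Hence

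$$
\langle\bar u_y,U\rangle=R\,(\xi_y+V^{-\Omega(1)}).
$$

The second term of (7) is at most $V^{o(1)}$. Let $F(x)=\sigma'(x)\,\partial_1\kappa(\sigma(x),0)$, which is bounded and Lipschitz. By (E3) and (4),

$$
s_y=R\,(\lambda_y\xi_y+V^{-\Omega(1)}),\qquad\lambda_y=\sum_{i:\,y_i=y}F(x_y-\delta_i).
$$

The vector $\lambda=(\lambda_y)_{y\in A}$ depends only on $g$ and the data, and $\|\lambda\|_\infty=\tilde O(1)$.

Now $\int F=\kappa(1,0)-\kappa(0,0)=-\mathbb E\phi(X)^2<0$. So there are $c>0$ and a compact interval $J$ of positive length such that $F\le-c$ on a neighborhood of $J$. Every seen $y\in A$ with $x_y\in J$ has $|\lambda_y|\ge c$. There are $\Omega(V)$ seen tokens, so Lemma 4 applied to $\mathbf 1_J$ gives $\|\lambda\|_2^2=\Omega(\Lambda)$. Therefore

$$
S=R\|\lambda\|_2\,(\xi+o(1)),\qquad\xi=\sum_{y\in A}\frac{\lambda_y\xi_y}{\|\lambda\|_2}.
$$

The variable $\xi$ is standard Gaussian given $g$ and the data. So $S>0$ with conditional probability $\frac12+o(1)$. Since $\max|s_y|=\tilde O(R)$ and $\Lambda$ exceeds every power of $\log V$, (8) holds.

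### B.5 The Key–Query Step

By Lemma 3, (6) and (8),

$$
w^{(1)}=w^{(0)}+\Gamma\,(t-z_*+\zeta),\qquad\Gamma=\Gamma_0S,\qquad\zeta=\sum_{y\in A}\frac{s_y}Sz_y+\tilde O(1/V).
$$

Reversing the step negates $\Gamma$. So in both cases of the proposition, $\Gamma\ge V^{1-o(1)}$.

By (8) and (E1), the inner product of $\zeta$ with $t$ or with any $z_v$ is at most $o(1)+\tilde O(|A|d^{-1/2})=o(1)$ in absolute value. Thus $t-z_*+\zeta$ gives every distractor a score of at most $o(1)$. It gives every informative token other than $*$ the score $1+o(1)$.

Score differences under $w^{(0)}$ are $V^{o(1)}=o(\Gamma)$. Hence, in any context of length $L'$ whose informative token is not $*$, the distractors have total weight at most $L'e^{-\Gamma/2}$. This is negligible for $L'\le e^{\sqrt V}$, a range that includes $L$.

### B.6 The Last Step

Consider such a context, with informative token $v\ne *$. By Lemma 3,

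$$
\frac N\gamma\mathbf V^{(2)}\Phi(h)=n_vQ_{vv}\bar u_v+\sum_{y\notin\{v,*\}}n_yQ_{vy}\bar u_y+\pi_v\bar u_*+o(1), \tag{9}
$$

where $\pi_v=\sum_{i:\,y_i=*}\langle\Phi(h_i^{(1)}),\Phi(z_v)\rangle$.

By (E4) and Lemma 2(b), the middle sum has inner product $o(1)$ with every $u_k$, uniformly in $v$. By (E4), $\|Q\|=O(\sqrt{Vd})$. Hence (E2) gives $\sum_v\pi_v^2=\tilde O(\sqrt{Vd})$, and $|\pi_v|\le1/\log V$ for all but $o(V)$ tokens.

For each remaining token, the inner product of (9) with $u_k$ is $n_vQ_{vv}\mathbf 1_{k=v}+o(1)$. If $v$ is seen, the correct logit therefore leads by $\Omega(\gamma/N)\ge V$, and the model recalls $v$. Letting $M\to\infty$ proves Proposition 1. ∎

## Appendix C. Proof of Theorem 2

By Proposition 1, it suffices to show that the first two steps produce a $\beta$-Gaussian starting point. The value matrix has norm $\tilde O(\eta_0)\le\eta V^{-3}$, as required.

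**Concentration at $w=0$.** Let $p_{iv}$ be the frequency of token $v$ in context $i$. By the Bernstein and Hoeffding inequalities, whp

$$
|Vp_{iv}-1|=\tilde O(\sqrt{V/L}),\qquad\|h_i-\mu\|=\tilde O(L^{-1/2}),\qquad|\langle\theta_k,h_i-\mu\rangle|=\tilde O(L^{-1/2}).
$$

We have

$$
C_i=\sum_vp_{iv}(z_v-\mu)(z_v-\mu)^\top-(h_i-\mu)(h_i-\mu)^\top+\tfrac1L\,t(z_{y_i}-h_i)^\top .
$$

So (F2) and $L\ge V^2$ give $\|C_i-\Sigma\|=\tilde O(V^{-1/2}/d)$.

Put $\psi=D\Phi(\mu)^\top\Phi(\mu)$ and $\psi_{ij}=D\Phi(h_i)^\top\Phi(h_j)$. We claim that

$$
\|\psi\|=\Omega\big((V+m)^{-1/2}\big),\qquad\|\psi_{ij}-\psi\|=\tilde O(V^{-1/2})\|\psi\|.
$$

For Attention-only, $\psi=\mu$ and $\psi_{ij}=h_j$, so the claim follows from (E1).

For Attention-MLP, $\psi=\frac1m\sum_k\theta_k\,(\phi\phi')(\langle\theta_k,\mu\rangle)$. Condition on $\mu$ and on the numbers $\langle\theta_k,\mu\rangle$, which are all $o(1)$. The component of $\psi$ orthogonal to $\mu$ is then isotropic Gaussian with variance $\Theta(1/m)$ per coordinate, because $\phi(0)\phi'(0)\neq0$. Thus $\|\psi\|=\Omega(\sqrt{d/m})$. Bounding term by term gives $\|\psi_{ij}-\psi\|=\tilde O(\sqrt{d/L})$, and $L\ge Vm$ proves the claim.

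**The direction of the step.** Let $e=\psi/\|\psi\|$. Apply Lemma 2(a) to $B_{ij}=C_i\psi_{ij}-\Sigma\psi$, and use $\sum_{i,j}|\bar K_{ij}|=\tilde O(V)$ and Lemma 2(c). This gives

$$
G=\frac{\|U\|^2\|\psi\|}d\big(d\Sigma e+\tilde O(V^{-1/2})\big).
$$

The error $\tilde O(V^2\eta_0)$ from Lemma 3 is absorbed in this remainder. By (F2), the new query is

$$
w=\beta\sqrt d\,\big(1+O(\sqrt{d/V})\big)\big(d\Sigma e+\tilde O(V^{-1/2})\big).
$$

**The scores.** The vector $e$ is a function of $(\mu,W_{\rm in})$, and it is uniform on the sphere by rotation invariance. A Gaussian sample mean is independent of the residuals. So $e$ is independent of $t$ and of the family $(z_v-\mu)_v$, which determines $\Sigma$.

For $x=t$ or $x=z_v-\mu$, (F2) and concentration on the sphere give $\langle e,(d\Sigma-I_d)x\rangle=\tilde O(V^{-1/2})$. Therefore

$$
\langle w,x\rangle=\beta\sqrt d\,\langle e,x\rangle+\tilde O(\beta\sqrt{d/V}),
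$$

and the error is $V^{-\Omega(1)}$.

Given $e$, the vector $(\sqrt d\langle e,z_v-\mu\rangle)_v$ has law $\mathcal N(0,P)$. Adding one independent $\mathcal N(0,1/V)$ variable to all its coordinates yields i.i.d. standard Gaussians $g_v$ with the same differences. Together with $g_0=\sqrt d\langle e,t\rangle$, they are independent of the data and $Z_{\rm out}$. The starting point is $\beta$-Gaussian. ∎

## Appendix D. Proof of Theorem 3

Use $e$ and $g$ from (3), and put $b=\|w^{(0)}\|/\sqrt d=(1+o(1))\beta$. The initial scores of token $v$ and of the trigger are exactly $bg_v$ and $bg_0$. In context $i$, write $z_{il}$, $g_{il}$ and $a_{il}$ for the embedding, Gaussian and weight at position $l$. Write $a_i$ for the weight of the informative position. Then $G=St+G'$, where

$$
S=\sum_{i,j}K_{ij}\,a_i\langle z_{y_i}-h_i,h_j\rangle,\qquad G'=\sum_{i,j}K_{ij}\sum_la_{il}z_{il}\langle z_{il}-h_i,h_j\rangle.
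$$

We will show that $|S|=o(\|G'\|/\sqrt d)$.

### D.1 The Tokens That Receive Attention

In this appendix, define $\tau$ by $\mathbb P(X>\tau)=1/L$, so that $\tau=\Theta(\sqrt{\log V})$. Whp there are $(V/L)e^{\Theta(\tau)}$ tokens with $g_v\ge\tau-1$, and every training context has one of them as a distractor. Let

$$
H=\{v:g_v\ge\tau-2-|g_0|\}.
$$

Whp $|H|\le V^{1+o(1)}/L$. In every training context, the positions whose tokens lie outside $H$ have total weight at most $Le^{-b}$, which is negligible.

### D.2 The Trigger Component Is Small

Whp each token $v$ occurs in $\tilde O(L)$ contexts. In all other contexts, $\langle z_v,h_j\rangle=\tilde O(d^{-1/2})$. So the vector $\alpha_y=\sum_{j:\,y_j=y}\langle z_v,h_j\rangle$ satisfies

$$
\|\alpha\|_\infty=\tilde O(1),\qquad\|\alpha\|_2^2=\tilde O(L+V/d)=\tilde O(L).
$$

Lemma 2(b) gives $\sum_jK_{ij}\langle z_v,h_j\rangle=\tilde O(\sqrt{L/d})$ for all $i$ and $v$. By convexity, the bound also holds with $h_i$ in place of $z_v$. Only $\tilde O(|H|)$ examples have $y_i\in H$, so

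$$
|S|\le\frac{V^{1+o(1)}}{\sqrt{Ld}}\le\frac{V^{1-\epsilon/2+o(1)}}d. \tag{10}
$$

### D.3 The Distractor Component Is Large

Put $\bar g_i=\sum_la_{il}g_{il}$ and

$$
B_{ij}=\sum_la_{il}(g_{il}-\bar g_i)\langle z_{il},h_j\rangle=\tilde O(1).
$$

By Lemma 2(a),

$$
\sqrt d\,\langle e,G'\rangle=\sum_{i,j}K_{ij}B_{ij}=\sum_{i,j}\bar K_{ij}B_{ij}+V^{1-\Omega(1)}.
$$

Call a pair $(i,j)$, possibly with $i=j$, *clean* if $y_i,y_j\notin H$ and no token of $H$ occupies two distinct distractor positions in the union of the two contexts. Given $g$ and the labels, the second requirement fails with probability at most $|H|(2L/V)^2=V^{-\Omega(1)}$. The rows of $|\bar K|$ sum to $\tilde O(1)$. So by Markov's inequality, whp the unclean pairs have total $|\bar K|$-weight at most $V^{1-\Omega(1)}$.

For a clean pair with $i\ne j$, the two contexts attend to disjoint sets of tokens up to negligible weight. Hence $B_{ij}=\tilde O(d^{-1/2})$. For a clean pair $(i,i)$,

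$$
B_{ii}=\sum_la_{il}^2(g_{il}-\bar g_i)+\tilde O(d^{-1/2})=D_i+\tilde O(d^{-1/2}),
$$

where

$$
D_i=\sum_{l<l'}a_{il}a_{il'}(a_{il}-a_{il'})(g_{il}-g_{il'})
$$

and the sum runs over distractor positions. Every term of $D_i$ is nonnegative, since the weight of a distractor increases with its score.

Now consider the intervals

$$
J_1=[\tau,\tau+\tfrac1b],\qquad J_2=[\tau+\tfrac2b,\tau+\tfrac3b],\qquad J_0=[\tau-\tfrac{\log L}b,\infty).
$$

Because $\tau\log L=o(b)$, the Gaussian masses of $J_1$ and $J_2$ are $(1+o(1))\tau/(bL)$, and that of $J_0$ is $(1+o(1))/L$. Since $V/(bL)\to\infty$, whp the fractions of tokens with $g_v$ in these intervals obey the same asymptotics.

Consequently, with probability $\Omega(b^{-2})$, a context has exactly one distractor in each of $J_1$ and $J_2$ and no other in $J_0$. These events are independent across contexts given $g$. So whp there are $\Omega(N/b^2)$ such contexts with $(i,i)$ clean.

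In each of them, the remaining distractors have total unnormalized weight at most $e^{b\tau}$. The two special positions thus have weights $\Omega(1)$, with ratio bounded away from $1$. This gives $D_i=\Omega(1/b)$. Summing,

$$
\frac{\|G'\|}{\sqrt d}\ge\frac{\sqrt d\,\langle e,G'\rangle}d\ge\frac{\Omega(N/b^3)-V^{1-\Omega(1)}}d\ge\frac{V^{1-o(1)}}d. \tag{11}
$$

### D.4 The Trained Head

By Lemma 3, (10) and (11),

$$
w^{(1)}=\pm\Gamma_0(G'+\zeta),\qquad\|\zeta\|\le2|S|+o(1)=o(\|G'\|/\sqrt d).
$$

In particular, $\|w^{(1)}\|/\sqrt d\ge V$.

The vector $G'$ depends on $t$ only through $g_0$. Splitting $t$ along and orthogonal to $e$ shows that $\sqrt d\langle G',t\rangle/\|G'\|$ is bounded in probability. Hence so is $\sqrt d\langle e_1,t\rangle$, where $e_1=w^{(1)}/\|w^{(1)}\|$.

By (F3), the empirical distribution function of $\sqrt d\langle e_1,z_v\rangle$ is within $o(1)$ of the standard Gaussian one, although $e_1$ depends on the embeddings. In a fresh context, the normalized score of the informative position is therefore bounded in probability. The largest normalized distractor score tends to infinity in probability. So with probability $1-o(1)$ the gap exceeds $1$, and the informative weight is at most $e^{-V}$.

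In that case, deleting the informative position changes the logits by $O(\gamma e^{-V})=o(1)$. After the deletion, the prediction is independent of the uniform label, so it gives that label mean probability $1/V$. Markov's inequality over the training randomness completes the proof. ∎

## Appendix E. Lower Bound

*Proof of Theorem 4.* The hypothesis implies $L\ge NV^2$. So whp every token occurs at least $L/(2V)$ times as a distractor in every context, and $t$ and all $z_v$ have norm at most $2$. We compare three experiments on this event.

- In $\mathbb P$, the answers are truthful.
- In $\mathbb P_0$, the informative position is deleted from every context before answering.
- In $\mathbb P_1$, it is deleted only for queries with $\langle w,t\rangle>\frac\epsilon4\log L$. Call these queries *large*.

Under $\mathbb P_0$, before conditioning on the event above, everything the learner sees is independent of $(\Pi_*,t)$. It therefore gets one token right in expectation. Each $\langle w,t\rangle$ is conditionally Gaussian with variance at most $\beta^2$. A large query thus occurs with probability at most

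$$
T\exp\Big(-\frac{\epsilon^2\log^2L}{32\beta^2}\Big)=o(1).
$$

The conditioning changes probabilities by $o(1)$.

For a query that is not large, compare the informative position with the distractor copies of the same token. Its weight satisfies $a\le2L^{\epsilon/4}V/L$. If $h^0$ and $C^0$ are the answers after deletion, then

$$
h=(1-a)h^0+az_y,\qquad C=(1-a)C^0+a(1-a)(t+z_y-h^0)(z_y-h^0)^\top .
$$

So deletion changes $(h,C)$ by $O(a)$ in Frobenius norm. Apply the chain rule for relative entropy to the joint law of the instance and the transcript:

$$
D_{\rm KL}(\mathbb P_0\,\|\,\mathbb P_1)=O\Big(NT\cdot d^2L\cdot\frac{L^{\epsilon/2}V^2}{L^2}\Big)=O(L^{-\epsilon/2}).
$$

By Pinsker's inequality, $\mathbb P_0$ and $\mathbb P_1$ are $o(1)$ apart in total variation. In particular, a large query has probability $o(1)$ under $\mathbb P_1$. The experiments $\mathbb P_1$ and $\mathbb P$ agree until the first large query. Hence $\mathbb P$ is within $o(1)$ of $\mathbb P_0$, and the expected fraction of correct tokens is $o(1)$. ∎

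**The matching learner.** Suppose the hypotheses of Theorem 1 hold and $\log L\ge\log^{3/2}V$. The measurement noise is then negligible whp, so by (E2) it is absorbed in the errors of Appendix B.

The learner queries $w^{(0)}$, computes $G$, and queries $w^{(1)}=w^{(0)}+\beta\sqrt d\,G/\|G\|$. Whp both queries have norm at most $3\beta\sqrt d$. When $g_0>0$ and $S>0$, we have $\|G/S\|\le V^{o(1)}$ whp, so Section B.5 applies with $\Gamma\ge V^{\epsilon/2-o(1)}$. This still makes the distractor weights negligible at length $L$.

The learner outputs

$$
\hat\Pi(v)=\arg\max_k\sum_i\big\langle u_k,\bar u_{\Pi_*(y_i)}\big\rangle\big\langle\Phi(h_i^{(1)}),\Phi(z_v)\big\rangle .
$$

By Section B.6, this is correct on all but $o(V)$ seen tokens, with the probabilities stated in Theorem 1. ∎
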